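\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title{Kolmogorov Complexity and Approximation by Reversible Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{abstract}
Alpeev proved that a cellular automaton over an infinite computable amenable group preserves the asymptotic Kolmogorov complexity of all configurations exactly when it is surjective. We ask which automata preserve the complexity of the configurations typical for one invariant measure. Let the shift be essentially free for this measure, and take complexity along a modest tempered F\o lner sequence. We prove that these automata are exactly the limits in measure of reversible automata on the same alphabet. Under the same assumptions, a stationary random transformation of $x$ into $y$ can be approximated in distribution by reversible automata if and only if the expected complexity of $y$ given $x$ is at least the complexity of $x$. One consequence is that a countably infinite group is amenable if and only if all its surjective automata are limits of reversible ones in the uniform measure.
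\end{abstract}
\maketitle
keywords: Kolmogorov complexity, reversible cellular automata, Garden of Eden theorem, amenable groups, joinings

\section{Introduction}

Let $G$ be an infinite computable amenable group and let $A$ be a finite alphabet with $q\geq 2$ letters. Fix a modest tempered F\o lner sequence $\{F_n\}$. The asymptotic complexity of a configuration $x\in A^G$ is
\[
hc(x)=\limsup_{n\to\infty}\frac{C(x_{F_n})}{|F_n|},
\]
where $C$ is the plain Kolmogorov complexity and $x_F$ is the restriction of $x$ to $F$. Alpeev \cite{A12} added a new condition to the Garden of Eden theorem: a cellular automaton $\tau$ is surjective if and only if $hc(\tau(x))=hc(x)$ for every $x$.

A non-surjective automaton may still preserve the complexity of many configurations. Is there always a surjective automaton that does nearly the same thing to them? For an arbitrary single configuration the answer is no. A constant automaton preserves the complexity of a computable normal sequence, while every surjective automaton keeps that sequence normal. So we ask the question for the configurations typical for an invariant measure $\mu$, and compare automata by
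\[
d_\mu(\rho,\tau)=\mu\{x:\rho(x)(e)\neq\tau(x)(e)\}.
\]
For ergodic $\mu$ this is almost surely the density of the sites at which $\rho(x)$ and $\tau(x)$ differ \cite{L01}.

Call $\mu$ free if almost every configuration has trivial stabilizer. We prove that for free $\mu$ the equality $hc(\tau(x))=hc(x)$ holds almost everywhere if and only if $\tau$ is a $d_\mu$-limit of surjective automata. These automata can even be taken reversible. Over left-orderable amenable groups, such as $\mathbb Z^d$, the statement about surjective automata also holds for ergodic measures that are not free.

We obtain this from a description of everything that reversible automata can do to a free measure. An invariant distribution of pairs $(x,y)$ with $x\sim\mu$ is a limit of distributions of pairs $(x,\rho(x))$ with reversible $\rho$ if and only if
\[
\E[\,hc(y)\mid x\,]\geq hc(x)\quad\text{almost surely.}
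\]
For free ergodic $\mu$ this gives the exact distance from any automaton to the reversible ones. It also lets us turn Alpeev's question around and ask which quantities all surjective automata conserve. Under a semicontinuity assumption, and almost everywhere for free measures, they are the nondecreasing convex functions of $hc$.

The closest earlier results concern $G=\mathbb Z$. Salo and T\"orm\"a \cite{ST12} introduced the pseudometrics $d_\mu$ on cellular automata. For the uniform measure they proved that the surjective automata form a closed set, and gave a non-reversible limit of reversible automata. We show that every surjective automaton is such a limit. Hellouin de Menibus, Salo and T\"orm\"a \cite[Theorem 1]{HST25} constructed a sequence of reversible automata that removes a word, in the limit, from a sufficiently biased Bernoulli measure. Kari and Taati \cite{KT15} studied the conservation laws of a fixed surjective automaton on $\mathbb Z^d$. As far as we know, our characterizations are new already for $\mathbb Z$.

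There are also measurable precedents. Burton and Rothstein showed that isomorphisms are residual in suitable spaces of joinings, see \cite{BKS00}. Ornstein and Weiss \cite{OW07} showed that every finitely observable isomorphism invariant is a function of entropy. Those results allow all measurable isomorphisms, whereas our maps must be local and bijective on the whole of $A^G$. Unlike the reversible simulations of Bennett \cite{Be73} and Toffoli \cite{T77}, they have no extra tape or dimension to work in.

Section \ref{groups} constructs random partitions of an amenable group, and section \ref{complexity} collects the facts we need about entropy and complexity. In section \ref{automata} we show that, on a free measure, reversible automata can imitate random permutations of blocks. In section \ref{joinings} we find the right permutations and prove the inequality criterion, theorem \ref{closure}. Section \ref{conserved} treats conserved quantities and the distance formula. Section \ref{eden} contains the answer to our question, theorem \ref{main}, followed by a version for all points of an aperiodic subshift and a characterization of amenability.

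\section{Amenable groups and random partitions}\label{groups}

The group $G$ is countably infinite, with identity $e$. It is amenable except in section \ref{automata} and theorem \ref{amenability}. As in \cite{A12}, a non-computable group is handled by using its multiplication table as an oracle.

\begin{deff}
Let $K\subset G$ be finite and $\delta>0$. A finite nonempty set $T\subset G$ is $(K,\delta)$-invariant if $gK\subset T$ for at least $(1-\delta)|T|$ elements $g\in T$. A statement holds for sufficiently invariant sets if, for some $K$ and $\delta$, it holds for all $(K,\delta)$-invariant sets.
\end{deff}

A sufficiently invariant set contains a left translate of any prescribed finite set. In particular, it is large.

\begin{deff}
A F\o lner sequence is a sequence $\{F_n\}$ that is eventually $(K,\delta)$-invariant for every $K$ and $\delta$. It is modest if $C(F_n)=o(|F_n|)$, and tempered if $|\bigcup_{k<n}F_nF_k^{-1}|=O(|F_n|)$.
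\end{deff}

Modest sequences exist \cite{A12}, and every F\o lner sequence has a tempered subsequence \cite{L01}. We fix a sequence with both properties.

The next construction is familiar from min-wise hashing and the dead leaves model. Let $F\subset G$ be finite and nonempty, and let $\xi\in[0,1]^G$. Denote by $c(g)$ the point of $gF^{-1}$ at which $\xi$ is smallest, if this point is unique. Partition $G$ into cells: the nonempty sets $c^{-1}(k)\subset kF$, and singletons where $c$ is undefined. The cell of $g$ lies in $gF^{-1}F$ and is determined by $\xi$ on $gF^{-1}FF^{-1}$.

Now let the numbers $\xi(g)$ be independent and uniform, and let $T_e$ be the cell of $e$. If a bounded random field $(\varphi_g)$ is jointly stationary with $\xi$, then
\begin{equation}\label{average}
\E\,\varphi_e=\E\,\frac1{|T_e|}\sum_{g\in T_e}\varphi_g .
\end{equation}
Indeed, stationarity gives $\E[1_{g\in T_e}\varphi_g/|T_e|]=\E[1_{g^{-1}\in T_e}\varphi_e/|T_e|]$, and we sum over $g$.

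\begin{prop}\label{partition}
For every finite $K$ and $\delta>0$ the set $F$ can be chosen so that:
\begin{enumerate}
\item $T_e$ is $(K,\delta)$-invariant with probability at least $1-\delta$;
\item every sufficiently invariant set $T$ contains disjoint $(K,\delta)$-invariant sets, each a left translate of a subset of $F$, which cover at least $(1-2\delta)|T|$ sites.
\end{enumerate}
\end{prop}

\begin{proof}
We have $c(e)=c(k)$ whenever the minimum of $\xi$ on $F^{-1}\cup kF^{-1}$ is attained in $F^{-1}\cap kF^{-1}$. So the probability that $K\not\subset T_e$ is at most $\sum_{k\in K}|F\mathbin{\triangle}Fk^{-1}|/|F|$. Choose $F$ to make this less than $\delta^2$. By \eqref{average}, the expected proportion of sites $g\in T_e$ with $gK\not\subset T_e$ is less than $\delta^2$. Markov's inequality gives the first statement.

Let $T$ be $(F^{-1}F,\delta)$-invariant. The expected number of its sites whose cell is $(K,\delta)$-invariant and contained in $T$ is at least $(1-2\delta)|T|$. Some $\xi$ attains this bound.
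\end{proof}

\section{Entropy and asymptotic complexity}\label{complexity}

Identify $A$ with $\mathbb Z/q\mathbb Z$, and put $X=A^G$ with the action $(gx)(s)=x(g^{-1}s)$. A word is an element $w\in A^W$ with $W\subset G$ finite, and $[w]$ is its cylinder. The word occurs in $x$ at $g$ if $x(gs)=w(s)$ for all $s\in W$.

A cellular automaton is an equivariant map $\tau:X\to X$ for which $\tau(x)(g)$ depends only on $x_{gS}$, for some finite memory set $S$. It is reversible if it has an inverse that is a cellular automaton. The group of reversible automata is denoted by $\Rev$. An automaton is pre-injective if it separates any two configurations that differ on a finite nonempty set.

Let $\M$ be the space of invariant probability measures on $X$, with the weak topology. We write $\beta$ for the uniform Bernoulli measure, $h(\mu)$ for the entropy of $\mu$, and $\mu_x$ for the ergodic component of $\mu$ at $x$. Logarithms are binary. The pseudometric $d_\mu$ is defined, by the formula in the introduction, for all measurable equivariant maps $X\to X$.

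\begin{prop}\label{entropy}
The entropy has the following properties:
\begin{enumerate}
\item it is upper semicontinuous on $\M$;
\item $h(\mu)=\int h(\mu_x)\,d\mu(x)$;
\item $h(\mu)\leq\log q$, with equality only for $\mu=\beta$;
\item $h(\phi\mu)\leq h(\mu)$ for every measurable equivariant $\phi:X\to X$.
\end{enumerate}
\end{prop}

\begin{proof}
These facts are standard, see \cite{MO85} and \cite[Chapter 9]{KL16}.
\end{proof}

\begin{theor}[Alpeev]\label{alpeev}
\leavevmode
\begin{enumerate}
\item For every cellular automaton $\tau$ and every $x$ we have $C(\tau(x)_{F_n})\leq C(x_{F_n})+o(|F_n|)$. Surjectivity of $\tau$, pre-injectivity of $\tau$ and the identity $hc\circ\tau=hc$ are equivalent.
\item If $\mu\in\M$ is ergodic, then $hc(x)=h(\mu)$ for $\mu$-almost every $x$.
\end{enumerate}
\end{theor}

\begin{proof}
The first part is proved in \cite[Section 5]{A12}. The second is the extension of Brudno's theorem in \cite[Theorem 1.2]{A18}, with left and right interchanged.
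\end{proof}

Thus for every $\mu\in\M$ we have $hc(x)=h(\mu_x)$ almost everywhere. So $hc$ is invariant modulo null sets, $\int hc\,d\mu=h(\mu)$, and surjective automata preserve entropy.

\begin{prop}\label{mcmillan}
Let $\mu\in\M$. As $S$ becomes more and more invariant, $-|S|^{-1}\log\mu[x_S]$ tends to $hc(x)$ in $L^1(\mu)$.
\end{prop}

\begin{proof}
It is enough to let $S$ run through an arbitrary F\o lner sequence. For ergodic $\mu$ the statement is Kieffer's Shannon--McMillan theorem \cite{K75}. In general, bounded convergence over the components gives $-|S|^{-1}\log\mu_x[x_S]\to hc(x)$ in $L^1(\mu)$. The function $\log(\mu_x[x_S]/\mu[x_S])$ has mean $o(|S|)$ by proposition \ref{entropy}(2). Its negative part has mean at most $1$, because $\mu[x_S]/\mu_x[x_S]$ has mean at most $1$. So its $L^1$-norm is $o(|S|)$.
\end{proof}

\section{Reversible cellular automata}\label{automata}

In this section $G$ is any countably infinite group. We follow the marker method, see \cite{BLR88}: an automaton reads a partition from some markers, and permutes the contents of the cells without disturbing the markers. A free measure need not contain suitable markers, so we first have to write them, and this too must be done reversibly.

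We use the following observation twice. If $h\neq e$, then among the pairs $\{s,hs\}$ given by $n$ distinct elements $s$ there are at least $n/3$ disjoint ones, since each pair meets at most two others.

\begin{prop}\label{planting}
Let $\mu$ be free, let $w$ be a word and let $\eps>0$. There is $\sigma\in\Rev$ such that $d_\mu(\sigma,\id)<\eps$, and $w$ occurs somewhere in $\sigma(x)$ with $\mu$-probability greater than $1-\eps$.
\end{prop}

\begin{proof}
Let $W$ be the domain of $w$, and let $Y$ be the set of configurations in which $w$ never occurs. Choose a finite $Q\supset W$ with $|Q||W|q^{-|Q\setminus W|/3}<1$, and put $E=QW^{-1}Q\supset Q$. It suffices to find, for every free $\mu$ and every $\eta>0$, an automaton $\sigma\in\Rev$ with
\begin{equation}\label{step}
d_\mu(\sigma,\id)\leq\eta,\qquad \sigma\mu(Y)\leq(1-q^{-|E|})\mu(Y)+\eta .
\end{equation}
Indeed, $\sigma\mu$ is again free. After $n$ such steps the two quantities are at most $n\eta$ and $(1-q^{-|E|})^n+n\eta$.

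We may assume $\mu(Y)>0$. Choose $u\in A^E$ with $\mu(Y\cap[u])\geq q^{-|E|}\mu(Y)$. Let $u'\in A^E$ equal $w$ on $W$, equal $u$ outside $Q$, and be uniformly random on $Q\setminus W$. For fixed $h\in QW^{-1}\setminus\{e\}$, the probability that $u'(hs)=u'(s)$ for all $s\in Q\setminus W$ is at most $q^{-|Q\setminus W|/3}$. So we can fix $u'$ that cannot occur in one configuration both at $e$ and at any such $h$.

Let $\gamma_g:X\to X$ exchange $u$ and $u'$ at $g$, doing nothing if neither occurs there. Define an automaton $\theta$ with memory set $S=E^{-1}E$ as follows. If a site $k$ lies in $gE$ for exactly one occurrence $g$ of $u'$, then $\theta$ writes $u(g^{-1}k)$ at $k$. Otherwise it keeps the letter. For $x\in Y$ we have
\begin{equation}\label{eraser}
\theta(x)=x,\qquad\text{and}\qquad\theta(\gamma_gx)=x\ \text{ if $u$ occurs in $x$ at $g$.}
\end{equation}
The first equality holds because $u'$ contains $w$. For the second take $g=e$. If $u'$ occurs in $\gamma_ex$ at $h$, then $hW$ meets $Q$, since $x\in Y$. Hence $h\in QW^{-1}$, and so $h=e$.

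Choose a finite nonempty $J$ such that every $x\notin Y$, apart from a set of measure $\eta/4$, has a copy of $w$ inside $J$. Choose a finite $D\supset ESS$ with $|D|\geq4|J||E|/\eta$. Take a compact set $Z\subset Y\cap[u]$ of points with trivial stabilizer, with $\mu(Z)\geq\mu(Y\cap[u])-\eta/2$. Cover $Z$ by clopen sets $V_1,\dots,V_n\subset[u]$ such that $V_i\cap hV_i=\varnothing$ for all $h\in DD^{-1}\setminus\{e\}$. Put
\[
U_0=\varnothing,\qquad U_i=U_{i-1}\cup(V_i\setminus DD^{-1}U_{i-1}),\qquad U=U_n .
\]
Then $U\subset[u]$ is clopen, every point of $Z$ has a translate in $U$, and $U\cap hU=\varnothing$ for $h\in DD^{-1}\setminus\{e\}$. In particular, every invariant measure gives $U$ mass at most $1/|D|$.

For $x\in X$, call $g$ a \emph{candidate} if $g^{-1}\theta(x)\in U$. The sets $gD$ of distinct candidates are disjoint. Call a candidate \emph{active} if $\theta(\gamma_gx)=\theta(x)$. This equality depends only on $x_{gD}$, and its truth is unchanged when $x$ is replaced by $\gamma_gx$. Let $\sigma$ be the automaton that applies $\gamma_g$ at all active $g$.

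A set $kS$ that meets $gE$ lies in $gD$, so it meets $gE$ for at most one candidate $g$. Therefore $\theta(\sigma(x))=\theta(x)$. It follows that $x$ and $\sigma(x)$ have the same candidates, and then the same active candidates. Thus $\sigma^2=\id$.

We have $d_\mu(\sigma,\id)\leq|E|/|D|\leq\eta/(4|J|)$. So the set of $x\notin Y$ with $\sigma(x)\in Y$ has measure at most $\eta/2$. By \eqref{eraser}, every $x\in Z$ has an active candidate, and hence $\sigma(x)\notin Y$. This proves \eqref{step}.
\end{proof}

Next we make the markers rare, but informative enough to tell nearby sites apart. This plays the role of the small free factors of Seward and Tucker-Drob \cite{STD16}.

\begin{prop}\label{markers}
Let $\mu$ be free, let $R,L\subset G$ be finite sets containing $e$, and let $\eps>0$. There exist $\sigma\in\Rev$, finite sets $I,W$ with $IR\subset W$, a word $a\in A^I$, a finite set $\Sigma$ with a distinguished element $*$, and an equivariant map $\kappa:X\to\Sigma^G$, such that:
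\begin{enumerate}
\item $\kappa(y)(g)$ depends only on $y_{gW}$, and it equals $*$ unless $y$ is constantly $a(i)$ on $giR$ for every $i\in I$;
\item with $\mu$-probability at least $1-\eps$, all of the following hold: $\sigma(x)_L=x_L$; the word $a$ occurs in $\sigma(x)$ at no site of $LW^{-1}$; the configurations $g^{-1}\kappa(\sigma(x))$, $g\in L$, are pairwise distinct.
\end{enumerate}
\end{prop}

\begin{proof}
We prove this with $5\eps$ in place of $\eps$. By freeness there is a finite $M_0$ such that the words $(g^{-1}x)_{M_0}$, $g\in L$, are pairwise distinct with probability greater than $1-\eps$. Fix a finite $P\subset G$ with $|L|^2q^{-|P|}<\eps$. Let $N$ be a large integer. The constants in $O(\cdot)$ below do not depend on $N$.

\emph{The marker.} Choose $I$ of size $N$ so that $P$ and the sets $iR$, $i\in I$, are pairwise disjoint. Choose $a\in A^I$ with $\mu[a]\leq q^{-N}$. Put $Z=P\cup IR$. Choose a symmetric set $B\supset Z\cup\{e\}$ with $4|Z|\leq|B|\leq4|Z|+1$, and put $W=B^3$. Let $w\in A^{W\setminus P}$ be constantly $a(i)$ on each $iR$ and uniformly random on $W\setminus Z$.

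If $h=b_1b_2b_3b_4\in B^4\setminus\{e\}$, then $W\cap hW\supset b_1b_2B$. So there are at least $2|Z|$ elements $s$ with $s,hs\in W\setminus Z$. The probability that $w(s)=w(hs)$ for all of them is at most $q^{-2|Z|/3}$. For large $N$ we have $|B|^4q^{-2|Z|/3}<1$. So we can fix $w$ such that distinct occurrences $g,g'$ of $w$ in one configuration always satisfy $g^{-1}g'\notin B^4$, and therefore
\begin{equation}\label{separation}
gP\cap g'W=\varnothing .
\end{equation}

Call $gP$ the \emph{register} of the occurrence $g$. By \eqref{separation}, changing the contents of registers destroys no occurrence of $w$. It creates none either. Indeed, by \eqref{separation} applied to the new configuration, a new occurrence would avoid all the changed sites.

Let $\kappa(y)(g)=(g^{-1}y)_P$ if $w$ occurs in $y$ at $g$, and $\kappa(y)(g)=*$ otherwise. This gives (1). Let $\theta$ be the automaton that fills all registers with zeros.

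\emph{Writing the markers.} By proposition \ref{planting}, choose $\sigma_0\in\Rev$ with $d_\mu(\sigma_0,\id)<q^{-N}$ such that $w$ occurs somewhere in $y=\sigma_0(x)$ with probability greater than $1-\eps$. An occurrence of $w$ is an occurrence of $a$. So $w$ occurs in $y$ at a given site with probability at most $(N+1)q^{-N}$.

Call a site \emph{touched} if $x$ and $y$ differ there, or if it lies in a register of $y$. A given site is touched with probability $O(Nq^{-N})$. Since $|W|=O(N^3)$, the following has probability $1-O(N^5q^{-N})$, which exceeds $1-\eps$ for large $N$: no site of $L\cup LM_0\cup LW^{-1}I$ is touched, and $a$ occurs in $x$ at no site of $LW^{-1}$. On this event the first two assertions of (2) hold for every configuration obtained from $y$ by changing registers. If the event defining $M_0$ also holds, then the configurations $g^{-1}\theta(y)$, $g\in L$, are pairwise distinct.

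\emph{Filling the registers.} Suppose that the three events just described hold. For $g\in L$, let $s$ be the first element, in a fixed enumeration of $G$, such that $w$ occurs in $y$ at $gs$. For $g'\in L\setminus\{g\}$ the configurations $(gs)^{-1}\theta(y)$ and $(g's)^{-1}\theta(y)$ are different. Choose a finite $M_1$ such that, outside a further event of probability $\eps$, all these pairs differ on $M_1$.

Given a function $r:A^{M_1}\to A^P$, let $\sigma_r$ add the word $r((k^{-1}\theta(y))_{M_1})$ to the register of each occurrence $k$ of $w$ in $y$. This automaton does not change $\theta(y)$ or the occurrences of $w$, so $\sigma_{-r}$ is its inverse.

Choose $r$ uniformly at random, and compare the values of $\kappa(\sigma_r(y))$ at $gs$ and $g's$. If $w$ does not occur at $g's$, they differ. Otherwise the two registers receive independent uniform increments, so the values agree with probability $q^{-|P|}$. Hence the last assertion of (2) fails with probability less than $\eps$ over $r$. By Fubini's theorem, $\sigma=\sigma_r\sigma_0$ is as required for some $r$.
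\end{proof}

\begin{deff}
Let $\Xi=[0,1]^2$. A block scheme is a measurable equivariant rule that assigns to every labelling $\zeta\in\Xi^G$ a partition of $G$ into cells, and to each cell $T$ a permutation of $A^T$ fixing the constant words. We require a finite set $R\ni e$ such that the cell of $g$ lies in $gR$, and this cell and its permutation are determined by $\zeta_{gR}$. We denote by $\Pi_\zeta:X\to X$ the map that applies all these permutations.
\end{deff}

Distances between distributions on a finite set are always taken in total variation. The random labels and the second moment estimate in the next proof come from Ab\'ert and Weiss \cite{AW13}.

\begin{prop}\label{imitation}
Let $\Pi$ be a block scheme, $\mu$ a free measure, $K\subset G$ a finite set and $\eps>0$. Let $x\sim\mu$, and let $\zeta$ consist of independent uniform labels, independent of $x$. There is $\rho\in\Rev$ such that the distributions of $(x_K,\rho(x)_K)$ and $(x_K,\Pi_\zeta(x)_K)$ are within $\eps$.
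\end{prop}

\begin{proof}
Take a large finite $L\supset KR\cup\{e\}$ and a small $\eta>0$. Apply proposition \ref{markers} to $R$, $L$ and $\eta$. For a finite $M\subset G$ put $n_g(y)=(g^{-1}\kappa(y))_M$. We can choose $M$ and a set $\Gamma$ with $\mu(\Gamma)\geq1-2\eta$ such that for $x\in\Gamma$ the assertions of proposition \ref{markers}(2) hold and the words $n_g(\sigma(x))$, $g\in L$, are pairwise distinct.

Given a function $\omega:\Sigma^M\to\Xi$, define an automaton $\rho_\omega$ as follows. For $y\in X$, form the cells and permutations of the labelling $g\mapsto\omega(n_g(y))$. Call $g$ \emph{suspect} if, for every $i\in I$, the configuration $y$ is constantly $a(i)$ on the cell of $gi$. Call a cell \emph{frozen} if it meets $gW$ for some suspect $g$. Obtain $y'=\rho_\omega(y)$ by applying the permutations on the cells that are not frozen.

We check that $\rho_\omega$ is reversible. The permutations send constant words to themselves and non-constant words to non-constant words. So, relative to the partition formed from $y$, the configurations $y$ and $y'$ have the same suspect sites. If $g$ is suspect, they agree on $gW$. If it is not, then $\kappa(y)(g)=\kappa(y')(g)=*$, because the cell of $gi$ lies in $giR$. Hence $\kappa(y')=\kappa(y)$. Thus $y'$ determines the same cells, permutations and frozen cells as $y$. The same construction with the inverse permutations therefore inverts $\rho_\omega$.

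Now choose the values of $\omega$ independently and uniformly. Fix $x\in\Gamma$ and put $y=\sigma(x)$. The cells that meet $K$ lie in $L$, where $y=x$. None of them is frozen, since $a$ occurs in $y$ at every suspect site. The labels on $L$ are independent and uniform. So $\rho_\omega(y)_K$ has the same distribution as $\Pi_\zeta(x)_K$. Moreover, it depends only on the values of $\omega$ at the words $n_g(y)$, $g\in KR$.

For $u,v\in A^K$ put
\[
J_{u,v}(\omega)=\mu\{x\in\Gamma: x_K=u,\ \rho_\omega(\sigma(x))_K=v\}.
\]
Its mean is within $2\eta$ of the probability that $(x_K,\Pi_\zeta(x)_K)=(u,v)$. Its variance is at most the probability that, for independent $x,x'\sim\mu$, we have $n_g(\sigma(x))=n_{g'}(\sigma(x'))$ for some $g,g'\in KR$. For every $b\in\Sigma^M$, invariance gives
\[
|L|\cdot\mu\{x:n_e(\sigma(x))=b\}=\E\,|\{g\in L:n_g(\sigma(x))=b\}|\leq1+2\eta|L| .
\]
So the variance is at most $|KR|^2(|L|^{-1}+2\eta)$. If $L$ is large and $\eta$ is small, Chebyshev's inequality gives one $\omega$ for which all the numbers $J_{u,v}(\omega)$ are as close to their means as we wish. Take $\rho=\rho_\omega\sigma$.
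\end{proof}

\section{Joinings and asymptotic complexity}\label{joinings}

\begin{deff}
A joining of $\mu\in\M$ is an invariant probability measure $\lambda$ on $X\times X$ whose first marginal is $\mu$. It is admissible if $\E_\lambda[hc(y)\mid x]\geq hc(x)$ almost surely. For an equivariant map $\phi$, the distribution of $(x,\phi(x))$ is denoted by $\mu^\phi$.
\end{deff}

Both sides of the inequality are almost everywhere invariant functions of $x$. So for ergodic $\mu$, admissibility means that the second marginal has entropy at least $h(\mu)$.

If joinings $\lambda_n$ of $\mu$ converge weakly to $\lambda$, then
\begin{equation}\label{borel}
\lambda_n(E\times V)\to\lambda(E\times V)\quad\text{for Borel $E$ and clopen $V$.}
\end{equation}
To see this, approximate $E$ by clopen sets in the measure $\mu$.

\begin{prop}\label{necessity}
If $\rho_n$ are surjective automata and $\mu^{\rho_n}\to\lambda$, then $\lambda$ is admissible.
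\end{prop}

\begin{proof}
Let $E$ be an invariant set of positive measure, and let $\mu_E=\mu(\cdot\mid E)$. The measures $\rho_n\mu_E$ have entropy $h(\mu_E)$. By \eqref{borel} they converge to the second marginal of $\lambda(\cdot\mid E\times X)$. Upper semicontinuity gives $\int_{E\times X}hc(y)\,d\lambda\geq\int_Ehc\,d\mu$. As $E$ is arbitrary, $\lambda$ is admissible.
\end{proof}

For the converse we need permutations of finite blocks. We compare the channel from $x$ to $y$ with the reverse channel from $y$ to $x$. If complexity strictly increases, the reverse transitions are much more likely than the forward ones, and this yields a doubly substochastic matrix.

\begin{prop}\label{permutations}
Let $\lambda$ be an admissible joining of a free measure $\mu$, let $K\ni e$ be finite and let $\eps>0$. For every sufficiently invariant $T$ there is a random permutation $\pi_T$ of $A^T$, fixing the constant words, with the following property. Let $x\sim\mu$ be independent of $\pi_T$. For all but $\eps|T|$ sites $g\in T$, we have $gK\subset T$, and the distribution of $(x_{gK},\pi_T(x_T)_{gK})$ is within $\eps$ of the marginal of $\lambda$ on $gK$.
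\end{prop}

\begin{proof}
It is enough to obtain $4\eps$ in place of $\eps$, for small $\eps$. Replacing $\lambda$ by $(1-s)\lambda+s\,\mu\times\beta$ with small $s>0$, we may assume that
\[
\Delta(x)=\E_\lambda[hc(y)\mid x]-hc(x)
\]
is positive almost everywhere on $\{hc(x)<\log q\}$. Conditioning on this event and on its complement gives
\[
\lambda=(1-t)\lambda'+t\lambda'',\qquad\mu=(1-t)\mu'+t\beta .
\]
Both marginals of $\lambda''$ equal $\beta$, by admissibility and proposition \ref{entropy}(3). The marginals of $\lambda'$ are denoted by $\mu'$ and $\nu$. We construct matrices $m'$ and $m''$, indexed by $A^T\times A^T$, for the two parts. If a part has weight zero, its matrix is taken to be zero.

\emph{The part of non-maximal complexity.} For $u,v\in A^S$ write $\lambda'[u,v]=\lambda'([u]\times[v])$. When this is positive, put $\ell_S(u,v)=\log(\mu'[u]/\nu[v])$. Let
\[
\psi_S(x)=|S|^{-1}\,\E_{\lambda'}[\ell_S(x_S,y_S)\mid x_S].
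\]
We claim that $\psi_S\to\Delta$ in $L^1(\mu')$ as $S$ becomes more invariant. By proposition \ref{mcmillan}, $|S|^{-1}\ell_S(x_S,y_S)\to hc(y)-hc(x)$ in $L^1(\lambda')$. Hence $\psi_S-\E_{\mu'}[\Delta\mid x_S]\to0$. Approximate $\Delta$ in $L^1$ by a function of finitely many coordinates. Since $\Delta$ is invariant, all translates of this function approximate it equally well, and for sufficiently invariant $S$ one of them depends only on $x_S$. So $\E_{\mu'}[\Delta\mid x_S]\to\Delta$, which proves the claim.

Choose $\alpha>0$ with $\mu'\{\Delta>3\alpha\}>1-\eps$. By proposition \ref{partition}(2), every sufficiently invariant $T$ contains disjoint $(K,\eps)$-invariant sets $S_1,\dots,S_n$ such that:
\begin{itemize}
\item $\|\psi_{S_j}-\Delta\|_1<\alpha\eps$ for all $j$;
\item their union $T_0$ has at least $(1-\eps)|T|$ elements;
\item they are translates of members of a finite family that does not depend on $T$.
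\end{itemize}
For $u,v\in A^T$ that agree outside $T_0$, put
\[
p(u,v)=\prod_j\frac{\lambda'[u_{S_j},v_{S_j}]}{\mu'[u_{S_j}]},\qquad
p^*(u,v)=\prod_j\frac{\lambda'[u_{S_j},v_{S_j}]}{\nu[v_{S_j}]},
\]
with $0/0=0$. All other entries are zero. The row sums of $p$ are at most $1$, and they equal $1$ when $\mu'[u]>0$. The column sums of $p^*$ are at most $1$.

Draw $x\sim\mu'$, put $u=x_T$, and draw $v$ from $p(u,\cdot)$. Then
\[
\log\frac{p^*(u,v)}{p(u,v)}=\sum_j\ell_{S_j}(u_{S_j},v_{S_j}).
\]
Given $x$, this sum has mean $\sum_j|S_j|\psi_{S_j}(x)$. By Markov's inequality, the mean is at least $2\alpha|T_0|$ with probability at least $1-2\eps$. Given $x$, the terms are independent and bounded by a constant that does not depend on $T$. So the conditional variance is $O(|T_0|)$. For large $T$, Chebyshev's inequality now shows that
\[
p(u,v)\leq2^{-\alpha|T_0|}p^*(u,v)\leq\eps\,p^*(u,v)
\]
with probability at least $1-3\eps$.

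Let $m'$ equal $p$ where $p\leq\eps p^*$, and zero elsewhere. Its column sums are at most $\eps$. Its row sums $r(u)\leq1$ satisfy
\begin{equation}\label{rows}
\sum_u\mu'[u]\,r(u)\geq1-3\eps,\qquad\sum_u\beta[u]\,r(u)\leq\eps,
\end{equation}
the second inequality following from the bound on the columns.

\emph{The permutation.} The matrix $m''(u,v)=q^{|T|}\lambda''[u,v]$ is doubly stochastic. So
\[
m(u,v)=m'(u,v)+(1-\eps)(1-r(u))\,m''(u,v)
\]
has all row and column sums at most $1$. Increase its entries to make it doubly stochastic. By the Birkhoff--von Neumann theorem there is a random permutation $\pi$ for which $\pi(u)=v$ has probability at least $m(u,v)$.

For $x\sim\mu$, the distribution of $(x_T,\pi(x_T))$ dominates the measure
\[
(1-t)\mu'[u]\,m'(u,v)+t(1-\eps)(1-r(u))\,\lambda''[u,v].
\]
By \eqref{rows} this measure has mass at least $1-3\eps$. It is also dominated by the probability distribution
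\[
\Lambda(u,v)=(1-t)\mu'[u]\,p(u,v)+t\lambda''[u,v].
\]
So the distribution of $(x_T,\pi(x_T))$ is within $3\eps$ of $\Lambda$. On each $S_j$ the marginal of $\Lambda$ is that of $\lambda$, and for all but $2\eps|T|$ sites $g\in T$ the set $gK$ lies in some $S_j$. (If $t=1$, take the single set $S_1=T$.)

Finally, compose $\pi$ with at most $q$ transpositions so that it fixes the constant words. This changes at most $2q$ of its values. A free measure has no atoms, so by compactness $\max_{u\in A^T}\mu[u]<\eps/(2q)$ for sufficiently invariant $T$. The change therefore costs at most $\eps$.
\end{proof}

\begin{theor}\label{closure}
Let $\mu\in\M$ be free. The weak closure of $\{\mu^\rho:\rho\in\Rev\}$ consists exactly of the joinings $\lambda$ of $\mu$ that satisfy
\[
\E_\lambda[\,hc(y)\mid x\,]\geq hc(x)\quad\text{almost surely.}
\]
\end{theor}

\begin{proof}
One inclusion is proposition \ref{necessity}. Let $\lambda$ be admissible, and fix a finite $K\ni e$ and $\eps>0$. Choose $K'$ and $\delta<\eps$ such that proposition \ref{permutations} applies to all $(K',\delta)$-invariant sets. Take $F$ from proposition \ref{partition} for $K'$ and $\delta$. For every $(K',\delta)$-invariant $S\subset F$, represent $\pi_S$ as a function of a uniform number in $[0,1]$.

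A labelling $\zeta$ is a pair $\xi,\xi'\in[0,1]^G$. Form the partition of section \ref{groups} from $\xi$. To a $(K',\delta)$-invariant cell $T=c^{-1}(k)$ assign the translate by $k$ of the permutation $\pi_{k^{-1}T}(\xi'(k))$. To all other cells assign the identity. This is a block scheme $\Pi$.

Let $f:X\times X\to[0,1]$ depend only on the coordinates in $K$. By \eqref{average},
\[
\E f(x,\Pi_\zeta(x))=\E\,\frac1{|T_e|}\sum_{g\in T_e}f(g^{-1}x,g^{-1}\Pi_\zeta(x)).
\]
Condition on $\xi$. With probability at least $1-\eps$ the cell $T_e$ is $(K',\delta)$-invariant. In that case the conditional expectation of the average is within $2\eps$ of $\int f\,d\lambda$. So the distribution of $(x_K,\Pi_\zeta(x)_K)$ is within $3\eps$ of the marginal of $\lambda$ on $K$. Proposition \ref{imitation} gives $\rho\in\Rev$ for which the marginals of $\mu^\rho$ and $\lambda$ on $K$ are within $4\eps$.
\end{proof}

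\section{Conserved quantities and the cost of erasure}\label{conserved}

\begin{deff}
A bounded Borel function $Q:X\to\mathbb R$ is regular if it is almost everywhere constant for each ergodic measure, and $\mu\mapsto\int Q\,d\mu$ is upper semicontinuous on $\M$.
\end{deff}

The asymptotic complexity is regular, and so is the upper frequency of any word along $\{F_n\}$.

\begin{theor}
Let $Q$ be regular, with $Q\circ\rho=Q$ for all $\rho\in\Rev$. There is a nondecreasing convex function $f:[0,\log q]\to\mathbb R$ such that $Q=f\circ hc$ almost everywhere for every free measure. Conversely, for every such $f$ the function $f\circ hc$ is regular and is conserved by all surjective automata.
\end{theor}

\begin{proof}
Let $\mu$ be free and ergodic, and let $\nu\in\M$ satisfy $h(\nu)\geq h(\mu)$. The joining $\mu\times\nu$ is admissible. By theorem \ref{closure}, $\nu$ is a limit of measures $\rho\mu$ with $\rho\in\Rev$. Hence $\int Q\,d\nu\geq\int Q\,d\mu$.

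It follows that $\int Q\,d\mu=f(h(\mu))$ on free ergodic measures, with $f$ nondecreasing. Bernoulli measures supply all entropies in $(0,\log q]$. If $f(0)$ is not yet defined, set $f(0)=f(0+)$. Taking for $\nu$ a mixture of two free ergodic measures shows that $f$ is convex. Almost all ergodic components of a free measure are free, which gives the first statement.

For the converse, only semicontinuity does not follow at once from theorem \ref{alpeev}. First let $f(t)=\max(t-b,0)$, and let $\mu_n\to\mu$. Denote by $\mu_n'$ the restriction of $\mu_n$ to $\{hc>b\}$. Pass to a subsequence that attains $\limsup\int f\circ hc\,d\mu_n$ and along which $\mu_n'$ converges to some $\mu'\leq\mu$. By homogeneity, proposition \ref{entropy}(1) applies to finite invariant measures. So
\[
\lim\int(hc-b)\,d\mu_n'\leq\int(hc-b)\,d\mu'\leq\int f\circ hc\,d\mu .
\]
A general $f$ is the decreasing pointwise limit of its dyadic piecewise linear interpolations. Each of these is a constant plus a nonnegative combination of the functions just treated. Decreasing limits preserve upper semicontinuity.
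\end{proof}

For $\nu_1,\nu_2\in\M$, Ornstein's distance $\bar d(\nu_1,\nu_2)$ is the least probability of $z(e)\neq y(e)$ over the invariant couplings $(z,y)$ of $\nu_1$ and $\nu_2$.

\begin{theor}
Let $\mu$ be free and ergodic, and let $\phi:X\to X$ be measurable and equivariant. Then
\[
\inf_{\rho\in\Rev}d_\mu(\rho,\phi)=\min\{\bar d(\phi\mu,\nu):\nu\in\M,\ h(\nu)\geq h(\mu)\}.
\]
\end{theor}

\begin{proof}
For $\rho\in\Rev$ we have $h(\rho\mu)=h(\mu)$ and $\bar d(\phi\mu,\rho\mu)\leq d_\mu(\rho,\phi)$. This gives one inequality. By compactness and semicontinuity, the minimum is attained by some coupling $(z,y)$. Draw $x\sim\mu$, and then draw $y$ from its conditional distribution given $z=\phi(x)$. The resulting joining $\lambda$ is admissible. Take $\rho_n\in\Rev$ with $\mu^{\rho_n}\to\lambda$. By \eqref{borel}, $d_\mu(\rho_n,\phi)$ tends to $\lambda\{y(e)\neq\phi(x)(e)\}$, which is the minimum.
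\end{proof}

For example, let $\phi$ send every configuration to zero. Write $H$ for the binary entropy function. Among the measures whose nonzero letters have density $\delta$, the largest entropy is $H(\delta)+\delta\log(q-1)$. So for $x$ typical for a free ergodic measure, the infimum over $\rho\in\Rev$ of the density of nonzero letters in $\rho(x)$ is the root $\delta\in[0,1-1/q]$ of
\[
H(\delta)+\delta\log(q-1)=hc(x).
\]

\section{The Garden of Eden theorem relative to a measure}\label{eden}

Freeness cannot be dropped from the statements about reversible automata. On $\mathbb Z$, a constant automaton preserves the complexity of $\ldots0101\ldots$, but every reversible image of this configuration has least period two. Surjective automata can do better. The next proof adapts the permutive correction of \cite[Proposition 2]{ST12}.

\begin{prop}\label{ordered}
Suppose that $G$ has a left-invariant total order, and that $\mu$-almost every configuration has nontrivial stabilizer. Then every measurable equivariant $\phi:X\to X$ is a $d_\mu$-limit of surjective automata.
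\end{prop}

\begin{proof}
Let $h>e$ and $a\in A$. The sets $\{x:x(h^{-n})=a\text{ for all }n\geq1\}$ and $\{x:x(h^{-n})=a\text{ for all }n\geq0\}$ are nested and are translates of each other. So $x(e)=a$ almost everywhere on the first set. By hypothesis, these countably many sets cover almost all of $X$. Hence $x(e)$ is almost surely a measurable function of the coordinates $g<e$. Choose a function $p$ of finitely many such coordinates with $\mu\{p(x)\neq x(e)\}<\eps$.

Choose an automaton $\tau$ with $d_\mu(\tau,\phi)<\eps$, and an element $s$ greater than every element of its memory set. Define an automaton $\tau'$ by
\[
\tau'(x)(e)=\tau(x)(e)+x(s)-p(s^{-1}x).
\]
Then $d_\mu(\tau',\phi)<2\eps$. The letter $\tau'(x)(g)$ equals $x(gs)$ plus a function of the coordinates smaller than $gs$. If two configurations differ on a finite set with least element $k$, their images therefore differ at $ks^{-1}$. So $\tau'$ is pre-injective, and hence surjective.
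\end{proof}

We can now answer the question of the introduction.

\begin{theor}\label{main}
Let $G$ be an infinite computable amenable group with a modest tempered F\o lner sequence, and let $\mu$ be a free invariant measure on $A^G$. Let $\tau$ be a cellular automaton, or any measurable equivariant map $A^G\to A^G$. The following are equivalent:
\begin{enumerate}
\item $hc(\tau(x))=hc(x)$ for $\mu$-almost every $x$;
\item $h(\tau\mu)=h(\mu)$;
\item $\tau$ is a $d_\mu$-limit of surjective cellular automata;
\item $\tau$ is a $d_\mu$-limit of reversible cellular automata.
\end{enumerate}
If $G$ is also left-orderable, the first three conditions are equivalent for every ergodic $\mu$, free or not.
\end{theor}

\begin{proof}
Almost everywhere we have $hc(\tau(x))=h(\tau\mu_x)\leq h(\mu_x)=hc(x)$. Integration shows that (1) and (2) are equivalent. Clearly (4) implies (3). If $\tau_n$ are surjective and $d_\mu(\tau_n,\tau)\to0$, then $\tau_n\mu\to\tau\mu$ and $h(\tau_n\mu)=h(\mu)$. So (3) implies (2), by proposition \ref{entropy}. These implications do not use freeness.

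Suppose that $\mu$ is free and (1) holds. Then $\mu^\tau$ is admissible. Theorem \ref{closure} gives $\rho_n\in\Rev$ with $\mu^{\rho_n}\to\mu^\tau$, and \eqref{borel} gives $d_\mu(\rho_n,\tau)\to0$.

If $\mu$ is ergodic and not free, almost every stabilizer is nontrivial. For left-orderable $G$, proposition \ref{ordered} then gives (3), and hence also (1) and (2).
\end{proof}

In particular, every measure-theoretic isomorphism between two free measures on $A^G$ is a limit in measure of reversible automata. For $\mu=\beta$, this says that $\Rev$ is dense in the group of all measure-preserving automorphisms commuting with the Bernoulli shift.

We finish with two consequences. The first concerns every configuration of a subshift, and involves no exceptional set.

\begin{theor}
Let $Y\subset X$ be a subshift all of whose invariant measures are free, and let $\tau$ be a cellular automaton on $X$. The following are equivalent:
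\begin{enumerate}
\item $hc(\tau(x))=hc(x)$ for every $x\in Y$;
\item for every $\eps>0$ there are a finite set $\mathcal R\subset\Rev$ and a number $n_0$ such that, for all $x\in Y$ and $n\geq n_0$, some $\rho\in\mathcal R$ has $\rho(x)$ differing from $\tau(x)$ on at most $\eps|F_n|$ sites of $F_n$.
\end{enumerate}
\end{theor}

\begin{proof}
Assume (1). By theorem \ref{main}, the open sets $\{\mu:d_\mu(\rho,\tau)<\eps\}$, $\rho\in\Rev$, cover the compact set of invariant measures on $Y$. Let $\mathcal R$ give a finite subcover. Suppose that it fails for points $x_n\in Y$ and infinitely many $n$. A limit point $\mu$ of the measures $|F_n|^{-1}\sum_{g\in F_n}\delta_{g^{-1}x_n}$ is an invariant measure on $Y$. It satisfies $d_\mu(\rho,\tau)\geq\eps$ for all $\rho\in\mathcal R$, a contradiction.

Assume (2), with $\eps<1/2$, and fix $x\in Y$. Apply theorem \ref{alpeev}(1) to the finitely many automata $\rho^{-1}$, and describe $\rho(x)_{F_n}$ by its differences from $\tau(x)_{F_n}$. This gives
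\[
C(x_{F_n})\leq C(\tau(x)_{F_n})+(H(\eps)+\eps\log q)|F_n|+o(|F_n|).
\]
Letting $\eps\to0$, we get $hc(x)\leq hc(\tau(x))$. The reverse inequality always holds.
\end{proof}

\begin{theor}\label{amenability}
For a countably infinite group $G$ the following are equivalent:
\begin{enumerate}
\item $G$ is amenable;
\item for every finite alphabet, the surjective cellular automata over $G$ are exactly the cellular automata that are $d_\beta$-limits of reversible ones.
\end{enumerate}
\end{theor}

\begin{proof}
Reversible automata over finitely generated groups preserve $\beta$ \cite{CKT17}. The same follows for any group, since an automaton and its inverse act separately on the cosets of a finitely generated subgroup. So an automaton that is a $d_\beta$-limit of reversible ones preserves $\beta$. Its image is closed and has full measure, so it is surjective.

If $G$ is amenable, every surjective automaton is such a limit, by theorems \ref{alpeev} and \ref{main} relative to an oracle for $G$. If $G$ is not amenable, there is a surjective automaton over $G$ that does not preserve $\beta$, see \cite{B10} and \cite[Section 10]{B17}. This automaton is not such a limit.
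\end{proof}

\end{document}
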